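# TRANSITION LAWS OF PIECEWISE LINEAR AND PIECEWISE POLYNOMIAL DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which transition laws on a polytope preserve piecewise linear costs, or piecewise polynomial costs of degree at most $k$ on polyhedral cells. Suppose that the one-step expectations are tame, as they are whenever a finite formula computes them. Then, apart from mass sent to finitely many lines, the law consists on each cell of a finite partition of finitely many projective maps and a finite combination of fixed measures. For $k=1$ this is the form of a Bayes filter. For $k=1$ in dimension at least two, the same form holds without tameness near every point of a dense open set of next states. Neither convexity nor continuity is assumed. Examples show that for $k=1$ none of these restrictions can simply be dropped.

## 1. Introduction

Smallwood and Sondik [14] show that partially observable Markov decision processes have piecewise linear finite horizon costs. Sawaki [13], working in the setting of Denardo [4], takes the preservation of piecewise linearity as an axiom and obtains an algorithm for every dynamic program satisfying it. His basic model is a Markov decision process on a polytope, and his examples of it have finitely many outcomes, each a linear or projective map. This leaves open how much more the class contains.

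We show that it contains little more. Theorem 1 classifies the laws whose one-step expectations are tame, in every degree $k\geq1$. Outside finitely many lines, such a law can only apply one of finitely many projective maps or restart from a finite combination of fixed measures. Theorem 2 removes tameness for $k=1$ in dimension at least two, and obtains the same form locally on a dense open set of next states. On a line the situation is different: every increasing smooth diffeomorphism of an interval occurs with positive probability in some piecewise linear program.

Earlier work mostly gives sufficient conditions for exact solution. Feng et al. [6] and Sanner et al. [12] treat piecewise costs, Bemporad et al. [2] and Barratt and Boyd [1] quadratic structures, and Li and Bertsekas [10] linear costs. That continuous additive noise raises the degree of a piecewise polynomial is familiar from Li and Littman [9]; Lemma 2 extends this idea to tame atomless laws. The closest converse we know is that of Jin et al. [8]. They show, for finitely many states, that closure of a fixed linear space under all policies forces a kernel linear in the features. Cripps [3] and Whitmeyer [15] characterize Bayes' rule by other axioms when a signal structure is given. Hofstätter and Knoerr [7] classify additive maps of convex functions under equivariance. Here neither signals nor symmetry are given. The role of dimension two recalls the fundamental theorem of projective geometry.

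Section 2 proves the classification. Section 3 gives examples. Section 4 treats laws that need not be tame. Section 5 contains a numerical example and concluding remarks.

## 2. Piecewise Polynomial Transition Laws

Points are columns and linear functionals are rows. Put $\mathbf 1=(1,\dots,1)$ and $\mathbb A=\{y\in R^N:\mathbf 1y=1\}$. The state space $\Omega$ is a compact convex polyhedron with nonempty interior in $\mathbb A$, for example the set of probability vectors. Every polytope of dimension $N-1$ can be placed in this way. Affine functions on $\mathbb A$ are then linear, and polynomials of degree at most $k$ are forms of degree $k$.

A *simple partition* is a finite partition into convex polyhedra, defined by strict or weak inequalities. After refinement its members are relatively open, and we call such polyhedra *cells*. To *cut* a cell is to replace it by the parts of full dimension into which finitely many hyperplanes of its affine hull divide it. What is removed is a finite union of cells of lower dimension.

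Fix $k\ge1$. A function is *piecewise (p.w.) polynomial* if it is a polynomial of degree at most $k$ on each cell of a simple partition. It may be discontinuous. For $k=1$ we say *p.w. linear*.

Since actions can be treated separately, we consider one transition law $q_x$, $x\in\Omega$, regarded as a measure on $\mathbb A$. Write $Qv(x)=\int v\,dq_x$.

**Assumption I (A.I).** $Qv$ is p.w. polynomial whenever $v$ is.

Equivalently,
$$m(B,x)=\int_By^{\otimes k}\,q_x(dy)$$
is p.w. polynomial in $x$ for every convex polyhedron $B$. For $k=1$ this is the condition of Model 1 in [13].

A *polynomial kernel* is a finite sum $A_x=\sum_rf_r(x)\nu_r$, with polynomials $f_r$ of degree at most $k$ and finite signed measures $\nu_r$. For $k=1$ we call it a *linear kernel*. We say that $q$ is *elementary on* $U\subset\mathbb A$ if there is a simple partition of $\Omega$ such that, for $x$ in each cell,
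$$q_x=\sum_\theta(\mathbf 1M_\theta x)^k\,\delta_{T_\theta x}+\rho_x\quad\text{on }U,\qquad T_\theta x=\frac{M_\theta x}{\mathbf 1M_\theta x}.\tag{1}$$
Here the sum is finite, the $M_\theta$ are matrices with $\mathbf 1M_\theta x>0$, and $\rho_x\ge0$ is a polynomial kernel. These data depend on the cell. The rank of a matrix will always mean its rank on the linear span of the cell.

Call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field. Semialgebraic functions are tame. By Wilkie [16], we may also include every function computed by a bounded number of arithmetic operations, comparisons, roots, exponentials and logarithms.

**Assumption II (A.II).** For $B$ an intersection of $N+1$ open or closed half-spaces, $m(B,x)$ is a tame function of $x$ and the coefficients of the half-spaces.

We use the following standard facts [5].

- First-order formulas in tame sets define tame sets.
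- A tame set is a finite union of $C^r$ manifolds on which given tame maps are $C^r$ and have constant rank.
- The dimension of a tame family with fibres of constant dimension is that of the base plus that of the fibres. For nonempty tame $S$, $\dim(\bar S\setminus S)<\dim S$.
- A countable tame set is finite. Hence a locally constant tame map takes finitely many values.
- A closed tame set of codimension at least two does not disconnect a cell.

**Lemma 1.** *A tame set covered by countably many hyperplanes is covered by finitely many.*

*Proof.* We may assume that the set is a manifold $C$. Let $H(x)$ be the affine hull of a sufficiently small neighborhood of $x$ in $C$. Since $H(x')\subset H(x)$ for $x'$ near $x$, the tame map $H$ is locally constant on a dense open subset. It takes finitely many values there. By Baire's theorem each value lies in one of the hyperplanes. Their union is closed, so it covers $C$. ∎

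**Lemma 2.** *Suppose that (A.I) and (A.II) hold. Let $X$ be a cell and $B$ an open simplex in $\mathbb A$ containing no atom of any $q_x$, $x\in X$. Then, after a cut of $X$, $q_x|_B$ is a polynomial kernel on each resulting cell.*

*Proof.* Let $n=\dim X\geq1$ and $F(x,\ell)=\int_B(\ell y)_+^k\,q_x(dy)$. Let $\Sigma$ be the tame set of $(x,\ell)$ such that $F(\cdot,\ell)$ is not a polynomial near $x$. For fixed $\ell$, its fibre lies in finitely many hyperplanes. If the fibre $\Sigma_x$ has interior, it contains a rational $\ell$. By Lemma 1 we can therefore cut $X$ so that no $\Sigma_x$ has interior. Now $F$ is locally Lipschitz in $\ell$, uniformly in $x$. It follows that $F$ is continuous on each resulting cell, which we again call $X$.

Consider the tame set
$$D=\{(x,\ell):q_x(B\cap\ker\ell)>0\}.$$
A finite measure has only countably many minimal affine subspaces of positive mass, since any two meet in a null set. For $q_x|_B$ none is a point. So $D_x$ lies in countably many subspaces of codimension two, and $\dim D\le n+N-2$.

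Suppose that $F(\cdot,\ell)$ is not a polynomial on $X$ for an open set of $\ell$. For each such $\ell$, two different pieces meet along a facet. Hence $\dim\Sigma=n+N-1$. Choose $(x_0,\ell_0)\in\Sigma\setminus\bar D$ near which $\Sigma$ is a $C^{k+1}$ hypersurface whose two projections have constant rank. No fibre of $\Sigma$ has interior, so both projections are submersions. Thus the normal to $\Sigma$ has nonzero components in both $x$ and $\ell$.

On the two sides of $\Sigma$, $F$ equals polynomials $\gamma_\pm(x,\ell)$ in $x$ with coefficients tame in $\ell$. Moving the point slightly, we may assume that these coefficients are $C^{k+1}$. Off $\bar D$, dominated convergence shows that $F(x,\cdot)$ is $C^k$. So $h=\gamma_+-\gamma_-$ and its $\ell$-derivatives up to order $k$ vanish on $\Sigma$. Taylor's formula in a transversal $\ell$-direction gives $h=O(\operatorname{dist}(\cdot,\Sigma)^{k+1})$. Since $h(\cdot,\ell_0)$ has degree at most $k$, it is zero. This contradicts $(x_0,\ell_0)\in\Sigma$.

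Hence $F(\cdot,\ell)$ is a polynomial for a dense set of $\ell$, and so for all $\ell$. Let $A_x$ be a Lagrange interpolant of degree $k$ of $q_x|_B$. Then $q_x|_B-A_x$ annihilates every $(\ell y)_+^k$. Differentiating in the constant term of $\ell$ shows that all its one-dimensional projections vanish. So it is zero. ∎

We shall use the following consequence of unique factorization.

(∗) If $P$ is a vector of polynomials without common factor, $r$ is rational and $rP^{\otimes j}$ is polynomial for some $j\geq 1$, then $r$ is a polynomial.

The next lemma does not need (A.II).

**Lemma 3.** *Suppose that (A.I) holds. Let $X$ be a cell, and let $U\subset\mathbb A$ be an open convex set or the complement of finitely many lines. Suppose that*

(i) *$Qf$ is continuous on $X$ for every $f\in C_c(U)$;*

(ii) *there are a polynomial kernel $A$ and finitely many matrices $M_\theta$ of rank at least three such that, for a dense set of $x\in X$, $(q_x-A_x)|_U$ is carried by the points $T_\theta x$.*

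*Then, after a cut of $X$, a formula (1) holds on each resulting cell.*

*Proof.* Delete proportional repetitions among the $M_\theta$. After a cut and changes of sign, $\mathbf 1M_\theta x>0$. If $U$ is a complement of lines, cut also by hyperplanes containing their inverse images under the $T_\theta$. The rank condition permits this. In either case $W_\theta=\{x:T_\theta x\in U\}$ is now open and convex.

For $\theta\ne\eta$, the components of $M_\theta x\wedge M_\eta x$ are quadratic forms, not all zero by (∗). If they had a common quadratic factor, the wedge would be a multiple of a fixed bivector, and $M_\theta$ would have rank at most two. Their greatest common divisor therefore has degree at most one. So $\{T_\theta x=T_\eta x\}$ lies in the union of a hyperplane and an algebraic set of codimension at least two. Cut by these hyperplanes. The set $W'_\theta$ of $x\in W_\theta$ at which $T_\theta x$ differs from all other $T_\eta x$ is then connected and dense in $W_\theta$.

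By (i), property (ii) holds for every $x$ in the cell, and
$$c_\theta(x)=\frac{(q_x-A_x)\{T_\theta x\}}{(\mathbf 1M_\theta x)^k}$$
is continuous on $W'_\theta$. Apply (A.I) to a small simplex around $T_\theta x$. It shows that $c_\theta(x)(M_\theta x)^{\otimes k}$ is locally p.w. polynomial. By (∗) and comparison of degrees, $c_\theta$ is constant on each open piece. By continuity and connectedness it is constant on $W'_\theta$. Thus
$$q_x=\sum_\theta c_\theta(\mathbf 1M_\theta x)^k\delta_{T_\theta x}+A_x\quad\text{on }U$$
for a dense set of $x$, and by (i) for all $x$. Terms with $W_\theta$ empty are omitted.

For a dense set of $x$, the points $T_\theta x$ are distinct and avoid the countably many atoms of the coefficients of $A$. Hence $c_\theta\ge0$ and $A_x|_U\ge0$. Delete the zero terms and absorb $c_\theta^{1/k}$ into $M_\theta$. ∎

**Theorem 1.** *Let $k\ge1$ and suppose that (A.II) holds. Then (A.I) holds if and only if there is a finite union of lines $\Gamma$ such that*

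(i) *$q$ is elementary on $\mathbb A\setminus\Gamma$; and*

(ii) *the restriction $q_x|_\Gamma$ satisfies (A.I).*

*Proof.* Suppose (i) and (ii). Given a p.w. polynomial $v$, extend $u=v1_{\Omega\setminus\Gamma}$ homogeneously with degree $k$. On each cell,
$$Qu(x)=\sum_\theta u(M_\theta x)+\int u\,d\rho_x,$$
which is p.w. polynomial. With (ii) this gives (A.I).

Conversely, (A.I) implies (ii) for every $\Gamma$. We prove (i) for states in a cell $X$ by induction on $n=\dim X$, the case $n=0$ being trivial. By induction we may cut $X$ freely.

*Step 1. The law is polynomial away from its atoms.* The set $Z_0=\{(x,y):x\in X,\ q_x\{y\}>0\}$ is tame. Its fibres are countable, hence finite. Let $Z$ be its closure in $X\times\mathbb A$.

Say that $q$ is polynomial near $(x,y)$ if it agrees with a polynomial kernel on a neighborhood of $y$ for all states near $x$. This is a tame condition, since it can be tested on simplices. Consider the states $x$ for which it fails at some $(x,y)\notin Z$. By Lemma 2, applied to a countable base of neighborhoods, they lie in countably many hyperplanes. By Lemma 1 a cut removes them. Thus
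$$q\text{ is polynomial near every }(x,y)\notin Z.\tag{2}$$
The first paragraph of the proof of Lemma 2 also applies with $B=\mathbb A$. As the functions $(\ell y)_+^k$ determine measures on $\Omega$, a further cut makes $q_x$ weakly continuous.

There is a closed tame set $X_0\subset X$ of dimension less than $n$ with the following property. Over each component of $X\setminus X_0$, $Z$ is a finite disjoint union of graphs of $C^1$ maps $y(x)$ of constant rank, with positive $C^1$ weights $w(x)=q_x\{y(x)\}$. Call these maps *branches*. The part of $Z$ over $X_0$ has dimension less than $n$.

*Step 2. Branches of rank one move on lines.* Take a short closed segment $I$ of states along which a branch has nonzero derivative. Identify $I$ with a real interval. The branch is an embedded arc $c(x)$, $x\in I$, and we may assume that it is disjoint from the images of $I$ under the other branches. Let $U$ be a small open simplex around an interior point of the arc.

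Let $A^-$ and $A^+$ interpolate $q_x|_U$ at $k+1$ points near the left and right ends of $I$, respectively. By (2), the germ of $q_x$ at $c(t)\in U$ equals that of $A^-_x$ for $x<t$ and that of $A^+_x$ for $x>t$. Off the arc all three germs agree. Neither $A^-$ nor $A^+$ has atoms, because $q$ has none off $Z$. So $\nu_x=A_x^+-A_x^-$ is an atomless polynomial kernel on the arc, and
$$q_x=A^-_x+1_{\{t<x\}}\nu_x+w(x)\delta_{c(x)}\quad\text{on }U.$$
Apply (A.I) to $U$. On some interval $[x_0,x_1]$, the function
$$R(x)=w(x)c(x)^{\otimes k}+\int_{x_0}^xc(t)^{\otimes k}\,\nu_x(dt)$$
is a polynomial of degree at most $k$. Shorten the interval so that $\sup_x|\nu_x|([x_0,x_1])<\min w$.

If a functional $\lambda$ annihilates the $k+1$ coefficients of $R$, then $u=\lambda(c^{\otimes k})$ satisfies $w(x)u(x)=-\int_{x_0}^xu\,d\nu_x$. Taking suprema gives $u=0$. Hence the tensors $c(x)^{\otimes k}$ span at most $k+1$ dimensions.

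On the other hand, $k+2$ distinct points that are not all collinear give independent tensors. Indeed, given one of them, say $z$, some two of the others lie on a hyperplane missing $z$. Take one further hyperplane missing $z$ through each remaining point. The product of these $k$ linear functions vanishes at all the points except $z$.

So $c([x_0,x_1])$ lies on a line. For a branch of rank one, the rank theorem now shows that the tangent line of its image is locally constant on a dense open set of states. This tame map takes finitely many values there. By continuity the branch lies in finitely many lines.

*Step 3. The atomless part.* Let $\Gamma$ be a finite union of lines containing the images of all branches of rank at most one. Let it also contain the finitely many $y$ whose fibre in the part of $Z$ over $X_0$ has dimension $n-1$.

For $y\notin\Gamma$, the set $Z^y=\{x:(x,y)\in Z\}$ has codimension at least two. So $X\setminus Z^y$ is connected and dense. The germ at $y$ of the polynomial kernel in (2) is therefore the same for all $x\notin Z^y$. By density, these germs agree for nearby $y$. They define a polynomial family $A_x$ of atomless, locally finite signed measures on $\mathbb A\setminus\Gamma$. For $x\notin X_0$, $A_x$ is exactly the atomless part of $q_x$ there. By interpolation, its coefficient measures are finite.

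*Step 4. The remaining branches.* Let $y(x)$ have rank at least two. Then $y(x)\notin\Gamma$ on a dense open set. By Step 3 and (A.I), $w(x)y(x)^{\otimes k}$ is locally p.w. polynomial there. By tameness only finitely many polynomials occur on open sets.

On such an open set $y$ is rational. Write $y=P/\mathbf 1P$, where $P$ is a vector of forms of degree $e\ge1$ without common factor. By (∗), $wy^{\otimes k}=rP^{\otimes k}$ with $r$ a form. Then $\deg r+ke=k$, so $e=1$. Thus $y(x)=Mx/\mathbf 1Mx$ with $M$ of rank at least three. Lemma 3, with $U=\mathbb A\setminus\Gamma$, completes the proof. ∎

**Corollary.** *Let $\Omega$ be the set of probability vectors, let $k=1$, and suppose that (A.I) and (A.II) hold. Suppose also that, for each line $L$, $q_x(L)=0$ for almost every $x$. Then, outside finitely many hyperplanes, $\Omega$ is covered by finitely many open simplices on each of which $q_x$ is the law of a Bayesian posterior. The prior is the vector of barycentric coordinates of $x$.*

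*Proof.* The p.w. linear function $q_x(\Gamma)$ vanishes outside finitely many hyperplanes. After cutting and triangulating, (1) holds with $U=\mathbb A$ on each open simplex. Write $x=\sum_i\xi_ie^i$, where the $e^i$ are its vertices. By continuity $M_\theta e^i\ge0$ and $\rho_{e^i}\ge0$.

Draw a hidden index $i$ with probability $\xi_i$. Given $i$, emit $\theta$ and move to $j$ with probability $(M_\theta e^i)_j$. Otherwise emit $y$ according to $\rho_{e^i}$ and move to $j$ with probability $y_j$. The posterior of $j$ is $T_\theta x$ or $y$, and its law is (1). ∎

## 3. Examples

**Model 1. Finitely many signals.** Let $P$ be the transition matrix of a hidden chain and $D_\theta$ the diagonal matrix of probabilities of signal $\theta$. The posterior follows (1) with $k=1$, $M_\theta=D_\theta P^{\mathsf T}$ and $\rho=0$. This is the model of [14].

**Model 2. Affine moves and restarts.** If $\mathbf 1M_\theta x$ is constant on a cell, then $T_\theta$ is affine and has constant probability there. Such laws satisfy (A.I) for every $k$. The price dynamics in [13] and the discrete outcomes in [6] have this form. For $k=1$, the term $\rho$ alone is a linear kernel as in [8].

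**Model 3. Poisson signals.** Let $N\ge3$ and $k=1$. In Model 1 take $P$ positive and invertible, and let the signal in state $j$ be Poisson with mean $\lambda_j>0$, these means being distinct.

For $\ell\ne0$ and all large $\theta$, the sign of $\ell M_\theta x$ is independent of $x$ and $\theta$. It is the sign of the nonzero $\ell_j$ with the largest $\lambda_j$. Hence $m(B,\cdot)$ is a finite sum of p.w. linear functions plus a linear one, and (A.I) holds.

The points $T_\theta x$ tend to a vertex of $\Omega$. Every neighborhood of that vertex receives infinitely many distinct invertible branches. So $q$ is not elementary there, even after finitely many lines are deleted. Thus Theorem 1 fails without (A.II).

**Model 4. Nonlinear motion on a line.** Let $k=1$ and identify $\Omega$ with $[0,1]$. Let $\varphi$ be any increasing $C^2$ diffeomorphism of $[0,1]$, put $\psi=\varphi^{-1}$, and take $C\ge\max|\psi''|$. Define the probability measure
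$$q_x=\frac{\psi'(\varphi(x))\,\delta_{\varphi(x)}+\big(C-\psi''(t)1_{\{t<\varphi(x)\}}\big)\,dt}{C+\psi'(0)}.$$
Omit the fixed measure $C\,dt$ and the denominator. Integration by parts shows that the mass and first moment of $(t,1]$ are
$$\psi'(t)\,1_{\{x>\psi(t)\}}\qquad\text{and}\qquad\big(x-\psi(t)+t\psi'(t)\big)1_{\{x>\psi(t)\}}.$$
For $[t,1]$, replace $>$ by $\ge$. So (A.I) holds, and (A.II) holds if $\psi$ is a polynomial.

If $\varphi$ is linear fractional on no interval, $q$ is elementary on no open subinterval. Applying this law to one coordinate, and placing the next state on a segment, gives an example in every dimension. So the lines in Theorem 1 are needed.

## 4. Piecewise Linear Laws without Tameness

In this section $k=1$, $N\ge3$, and only (A.I) is assumed. For rows $p=(p_1,\dots,p_N)$ put
$$v_p(y)=\max_ap_ay,\qquad F(x,p)=Qv_p(x).$$
We consider the open set of $p$ for which $\mathbf 1,p_2-p_1,\dots,p_N-p_1$ are independent. The *apex* of $p$ is the unique point of $\mathbb A$ at which all rows agree. The apex map is open. The function $F$ is Lipschitz in $p$, uniformly in $x$.

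**Lemma 4.** *Let $\nu$ be a finite signed measure on $\Omega$. If $\int v_p\,d\nu$ is independent of the row $p_c$ on an open set $P$, then $\nu$ vanishes on the set of apexes of $P$.*

*Proof.* Replace each $p_a$ by $p_a+t_a\mathbf 1$. For almost every small $t$, differentiation in $t_c$ gives
$$\nu\{y:(p_a-p_c)y<t_c-t_a\text{ for all }a\ne c\}=0.$$
The functions $(p_a-p_c)y$ are affine coordinates centered at the apex. So the distribution function of $\nu$ in these coordinates vanishes near the origin, and $\nu$ vanishes near the apex. ∎

**Lemma 5.** *Let $X$ be a cell of positive dimension and $P_0$ a nonempty open set of parameters. There are a nonempty open convex $P\subset P_0$, a cut of $X$, and finitely many linear kernels $A^i$ with the following properties. Put*
$$\gamma_i(p)x=\int v_p\,dA^i_x,\qquad g_{ij}=\gamma_i-\gamma_j.$$
*For each resulting cell $X'$, $F$ is continuous on $X'\times P$, and there is a set of pairs $(i,j)$, called adjacent, such that:*

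(i) *For an adjacent pair, $g_{ij}(p)\ne0$ on $P$ and its direction is constant on no open subset. For each $p\in P$, there is a nonempty relatively open set of $x\in X'\cap\ker g_{ij}(p)$ such that $F$ is the maximum or the minimum of $\gamma_i,\gamma_j$ near $(x,p)$.*

(ii) *If $g_{ij}(p)x\ne0$ for all adjacent pairs, then $F$ equals a single $\gamma_i$ near $(x,p)$. Any two indices arising in this way are joined by a chain of adjacent pairs.*

*Proof.* The discontinuities of $F(\cdot,p)$ for rational $p$ lie in a countable family of hyperplanes. By uniform approximation, the same family contains them for every $p$. The discontinuity set of a p.w. linear function is a finite union of convex polyhedra. So finitely many members of the family suffice for each $p$.

A continuous p.w. linear function on a convex domain is a maximum of minima of its pieces on open sets [11]. Each piece is determined by interpolation at points from a fixed countable dense subset of $X$. It therefore has the form $\gamma_i(p)$, where $A^i$ interpolates $q$ at those points. There are countably many choices of hyperplanes, interpolation points and max–min formulas. Each is valid for a closed set of $p$. By Baire's theorem, one is valid on an open set $P\subset P_0$.

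Shrink $P$ and remove duplicates so that no $g_{ij}$ with $i\neq j$ vanishes. Arrange also that any two of them are proportional either throughout $P$ or nowhere. Finally, arrange that each has constant direction either throughout $P$ or on no open subset. Cut by the kernels of those with constant direction.

Call $(i,j)$ adjacent at $p$ if $F(\cdot,p)$ changes from $\gamma_i$ to $\gamma_j$ across $\ker g_{ij}(p)$ at a point $x\in X'$ lying on no different kernel. Near $(x,p)$, the order of all the pieces depends only on the sign of $g_{ij}$. This gives the local formula in (i), and shows that adjacency is an open condition on $p$. Shrink $P$ so that each pair is adjacent everywhere or nowhere, and so that one index is valid on a fixed ball of each $X'$.

Along a generic path in $X'$, the piece changes only through adjacent pairs. Since the $\gamma_i(p)$ are distinct and continuous in $p$, (ii) follows. ∎

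Let $\mu$ be a finite measure dominating all $A^i_x$. Call $p$ *regular* if $\mu(\ker(p_a-p_b))=0$ whenever $a\ne b$. By Fubini's theorem almost every $p$ is regular. If $\mu\{y\}=0$, so is almost every $p$ in the hyperplane $(p_a-p_b)y=0$. By dominated convergence the $\gamma_i$ are differentiable at regular points, and their derivatives are continuous on the set of regular points.

**Lemma 6.** *Let $g=g_{ij}$ belong to an adjacent pair. After shrinking $P$, there are $a\ne b$ such that $g(p)$ depends only on $\ell=p_a-p_b$, and one of the following holds.*

(I) *$g(p)=\ell M$ for a matrix $M$ of rank at least three with $\mathbf 1M\neq0$.*

(II) *There is a compact $V\subset\mathbb A$, containing no apex of $P$, with this property. For each regular $p\in P$ there is $y\in V$ with $\ell y=0$ such that $g(p')$ is proportional to $g(p)$ whenever $p'\in P$ and $\ell'y=0$. Here $\ell'=p'_a-p'_b$.*

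*Proof.* Put $h(x,p)=g(p)x$. The direction of $g$ is locally Lipschitz and nonconstant, so its derivative is nonzero at some regular $p_0$. Hence we can choose $x_0$ as in Lemma 5(i) with $D_ph(x_0,p_0)\ne0$. Take a ball $B$ around $x_0$ and shrink $P$ around $p_0$ so that the local formula holds on $B\times P$.

*A moving break comes from an atom.* Let $x\in B$, let $p$ be regular, and suppose $h(x,p)=0$. If $B$ and $P$ are small, then $D_ph(x,p)\ne0$. Let $J(y)$ be the set of rows attaining $v_p(y)$. Adding the directional derivatives of $F(x,\cdot)$ in the directions $\pm\dot p$ gives
$$\int\Big(\max_{a\in J(y)}\dot p_ay-\min_{a\in J(y)}\dot p_ay\Big)q_x(dy)=|D_ph\,\dot p|.$$
The minimum in Lemma 5(i) is excluded because the left side is nonnegative.

Apply this to a basis of $\ker D_ph$. For $q_x$-almost every $y$ and distinct $a,b\in J(y)$, the functional $\dot p\mapsto(\dot p_a-\dot p_b)y$ is proportional to $D_ph$. This determines $y$ and $\{a,b\}$. So the restriction of $q_x$ to $\{|J|\ge2\}$ is a single atom $w\delta_y$ with $w>0$ and $J(y)=\{a,b\}$. With a suitable order of $a,b$,
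$$D_ph(x,p)\,\dot p=w\,(\dot p_a-\dot p_b)y.\tag{3}$$

By continuity of the derivative, we may shrink $B$ and $P$ so that $(a,b)$ is fixed and all these atoms lie in a compact set $V$ on which only the rows $a,b$ can be maximal. Since $N\ge3$, $V$ contains no apex. We may also assume that $\ker g(p)$ meets $B$ for every $p\in P$.

For $(x,p,y)$ as above,
$$h(x,p')=0\quad\text{whenever }p'\in P,\ \ell'y=0.\tag{4}$$
Indeed, the atom makes $F(x,\cdot)$ nondifferentiable at $p'$. If $p'$ is regular, this forces $h(x,p')=0$. Such $p'$ are dense in the hyperplane because $\mu\{y\}=0$. Moreover, (3) holds at these regular $p'$ with the same $w$ and $y$.

*The function $g$ is linear on this hyperplane.* Take a direction $\dot x$ tangent to $X$ with $g(p)\dot x\ne0$. Let $p+te$ denote the result of adding $t\mathbf 1$ to the row $p_a$. It is regular for all but countably many small $t$. Let $t\to0$ through such nonzero values, and solve
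$$h(x+\varepsilon\dot x,\,p+te)=0.$$
By (3), $\varepsilon=-tw/(g(p)\dot x)+o(t)$, and the corresponding atoms $y_t$ tend to $y$.

For regular $p'$ with $\ell'y=0$, put $t'=-\ell'y_t$. By (4) at the perturbed point, and then (3),
$$0=h(x+\varepsilon\dot x,\,p'+t'e)=t'(w+o(1))+\varepsilon(g(p')\dot x+o(1)).$$
Therefore
$$g(p')\dot x=w\lim\ell'y_t/\varepsilon.$$
The right side is a limit of linear functions of $\ell'$. The admissible $\dot x$ span the tangent space, and $g(p')x=0$. So $g(p')$ is a linear function of $\ell'$ on $\{p'\in P:\ell'y=0\}$. Every regular $p$ lies on such a hyperplane. By continuity, $g$ depends only on $\ell$ throughout $P$.

*The two cases.* Suppose that for some regular $p$ the atom is not constant as $x$ ranges over $B\cap\ker g(p)$. Write the derivative of $g$ at $p$ as $\dot\ell\mapsto\dot\ell M$. By (3), $Mx=wy$, so the atoms fill a segment $[y_1,y_2]$. On each of the corresponding hyperplanes, $g$ is linear and has the derivative just written, so it equals $\ell'M$. These hyperplanes cover the nonempty open set
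$$\{p'\in P:(\ell'y_1)(\ell'y_2)<0\}.$$
The range of $M$ contains $y_1,y_2\in\ker\ell$, while $\ell M=g(p)\ne0$. So (I) holds on a smaller $P$.

Otherwise the atom is constant on $B\cap\ker g(p)$ for every regular $p$. By (4), $g(p')$ vanishes on that set whenever $\ell'y=0$. This gives (II). ∎

**Theorem 2.** *Let $k=1$ and $\dim\Omega\ge2$, and suppose that (A.I) holds. Then every point of a dense open subset of $\Omega$ has a neighborhood on which $q$ is elementary.*

*Proof.* We show that, for every cell $X$ and nonempty open $U_0\subset\mathbb A$, the law over $X$ is elementary on some nonempty open $U\subset U_0$. We use induction on $\dim X$, the case of a point being trivial. The property survives shrinking $U$, so we may cut $X$ and treat the finitely many cells in turn.

Apply Lemma 5 to parameters with apex in $U_0$, and fix a resulting cell $X'$. Apply Lemma 6 successively to all its adjacent pairs. Let $U$ be a ball of apexes of the final $P$. Each adjacent $g_{ij}$ is independent of some row, so Lemma 4 gives $A^i=A^j$ on $U$. All the kernels arising in Lemma 5(ii) therefore have the same restriction $A$ to $U$.

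Let $M_\theta$ be the matrices of type (I). Take $x\in X'$ outside the hyperplanes $\mathbf 1M_\theta x=0$, and outside $\ker g_{ij}(p)$ for all adjacent pairs and rational $p\in P$. Such $x$ are dense. Let $z\in U$ differ from every $T_\theta x$, and let $P_z$ be the set of parameters in $P$ with apex $z$.

We claim that no adjacent $g(\cdot)x$ vanishes on a nonempty open subset of $P_z$. Otherwise the corresponding $\ell$ would fill a relatively open subset $O$ of $z^\perp$.

In case (I), $M_\theta x$ would then be proportional to $z$, which is excluded.

In case (II), take a regular $p$ near a point of that subset, and let $y\in V$ be its associated point. Since $V$ is at positive distance from $z$, we can correct $\ell$ by $O(|\ell z|)$ to an $\ell'$ with $\ell'y=\ell'z=0$. Then $\ell'\in O$, and (II) gives $g(p)x=0$. By continuity this holds on an open set of $p$, hence for a rational $p$. This too is excluded.

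So some $p\in P_z$ has $g_{ij}(p)x\ne0$ for all adjacent pairs. By Lemmas 5(ii) and 4, $q_x=A_x$ near $z$. Thus $(q_x-A_x)|_U$ is carried by the points $T_\theta x$.

Finally, let $x_n\to x$ be any convergent sequence in $X'$. Every weak limit of $q_{x_n}$ integrates $v_p$ to $F(x,p)$ for $p\in P$. By Lemma 4 it equals $q_x$ on $U$. Both hypotheses of Lemma 3 hold, and the theorem follows. ∎

**Corollary.** *Under the hypotheses of Theorem 2, let $f$ be a homeomorphism between open subsets of the interior of $\Omega$, with $q_x\{f(x)\}>0$ throughout its domain. Then $f$ is locally projective on a dense open set.*

*Proof.* Given an open subset $O$ of the domain, choose an open $U\subset f(O)$ on which $q$ is elementary. Intersect $f^{-1}(U)$ with an open cell that meets it. For all but countably many $x$ there, $f(x)$ is one of the finitely many $T_\theta x$. So $f$ agrees with one of them on an open set. ∎

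**Remark.** By Model 3, the dense open set in Theorem 2 need not be all of $\Omega$. By Model 4, the theorem and its corollary fail in dimension one.

## 5. A Numerical Example and Conclusion

On $[0,1]$ let the next state be $\max(\sqrt x,W)$, where $W$ is uniform on $[0,1]$. Then
$$Qv(x)=\sqrt x\,v(\sqrt x)+\int_{\sqrt x}^1v(t)\,dt.$$
Away from the breaks, $(Qv)'(x)=v'(\sqrt x)/2$. So this nonlinear law with continuous noise preserves p.w. linear functions. Table I starts from $v(x)=|x-1/2|$.

TABLE I

| $n$ | $Q^nv(x)$ |
|---|---|
| 1 | $\lvert x-1/4\rvert/2+1/8$ |
| 2 | $\lvert x-1/16\rvert/4+17/64$ |
| 3 | $\lvert x-1/256\rvert/8+769/2048$ |

Now run two independent copies on the square. The law has an atom at $(\sqrt{x_1},\sqrt{x_2})$, so by the last corollary it cannot preserve piecewise linearity. Indeed, $v(y)=\max(y_1,y_2)$ gives
$$Qv(x)=\frac{2+\max(x_1,x_2)^{3/2}}{3}.$$

For tame laws, and outside finitely many lines, the Markov decision processes covered by Sawaki's axiom thus have on each cell the form of a Bayes filter with restarts. Allowing pieces of higher bounded degree changes the weights but admits no new motions outside such lines.

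Two questions remain open here. Without tameness, we have not described the mass sent to the nowhere dense set left out of Theorem 2. We have also treated only expectation operators, and not the nonlinear loss functions permitted in [4].
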